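# The Optimal Convergence Factor of Iterative Methods for Invariant Classes of Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The best convergence factor that an iterative method can guarantee is characterized for classes of linear complementarity problems (LCP's), not necessarily symmetric. The class may be any that is bounded, uniformly well posed, and closed under direct sums and under orthogonal changes of variables within prescribed blocks. Methods reach the data through matrix-vector products, whose number is bounded independently of the order of the matrix. Work is counted in passes, that is, batches of simultaneous products. The best factor is the infimum of those certified by a positivity condition on multi-step splittings, which extends Ahn's convergence condition. No adaptive or randomized method does better, even if it is told the active set. The factor is evaluated for block quasi-dominant diagonal matrices, for methods that solve shifted systems, and for symmetric matrices.

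## 1. INTRODUCTION

Quadratic programs, free-boundary problems and many economic equilibrium models lead to the *linear complementarity problem* of finding $z\in R^n$ with

(1) $\quad z\ge 0,\quad F(z)=Mz+q\ge 0,\quad z^TF(z)=0.$

In equilibrium models $M$ is often large, sparse and non-symmetric. Pivoting fills in such a matrix, so one turns to iterative methods, which need little more than products with $M$.

Cryer [9] and Mangasarian [17] established the convergence of projected relaxation methods for symmetric $M$. Ahn [1] removed the symmetry. He studied the iteration

(2) $\quad z^{k+1}=[z^k-\omega E(Mz^k+q+K(z^{k+1}-z^k))]_+ ,$

with $\omega>0$, $E$ positive diagonal and $K$ strictly triangular, and proved convergence when

(3) $\quad \rho(G)<1,\qquad G=(I-\omega E|K|)^{-1}|I-\omega E(M-K)|.$

He verified (3) for M-matrices and quasi-dominant diagonal matrices, and asked which other classes could be reached by suitable parameters. Later work treated H-matrices (Pang [20]) and the modulus method (van Bokhoven [4], Dong and Jiang [10]), which is a form of the Peaceman–Rachford iteration [16]. See [8] and [14] for surveys. These results concern particular iterations. Behind them lies a broader question: given what is known about $M$, how fast can any iteration converge?

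For linear equations this question is answered by potential theory on the spectrum [11] or the numerical range [2], together with lower bounds of the kind due to Nemirovsky [18]; see [5] for recent work. For constrained problems, sharp rates are available for classes described by a few constants. Nesterov and Scrimali [19] obtain the right order for strongly monotone Lipschitz maps, and Upadhyaya et al. [21] the exact rate for strongly convex composite minimization. Woodworth and Srebro [22] give lower bounds of the right order for convex minimization with proximal steps. We know of no published result for a general class of matrices. The answer for equations does not carry over: a symmetric matrix with two distinct eigenvalues gives trivial equations but, as we shall see, difficult LCP's.

This paper answers the question for every bounded, uniformly well-posed class that is closed under direct sums and blockwise orthogonal similarity. Work is counted in passes over the data, and the number of products may not grow with $n$. We replace (3) by a positivity condition on splittings with several terms. The main result (Theorem 2) is that this condition yields exactly the optimal convergence factor. Thus stationary splitting methods come arbitrarily close to the best factor of any method, and knowing the active set does not improve that factor.

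The sufficiency proof is a passivity argument of the kind used for optimization methods in [15]. Analytic interpolation was applied to the design of such methods in [23], and duality was used in [12] to derive fixed-step methods from adaptive ones. Our necessity proof borrows the separation technique of operator theory [7, 13] and the use of random rotations in query lower bounds [6]. Its main step converts the failure of the positivity condition into an active set on which every method is slow.

## 2. PRELIMINARIES

Matrices are real unless stated otherwise. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\rho$ for the spectral radius. The operations $x_+$ and $|x|$ act on each entry. For a possibly complex matrix, $\operatorname{Re}B\ge\delta$ means that $\operatorname{Re}x^*Bx\ge\delta\|x\|^2$ for all complex $x$. If this holds with $\delta>0$, then $B$ is *positive definite*.

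We use the following standard facts [3, 8]. Problem (1) has a unique solution $z^*$ for every $q$ exactly when $M$ is a P-matrix, and positive definite matrices are P-matrices. The Lipschitz constant of $q\mapsto z^*$ is then the largest norm of the inverse of a principal submatrix. If $A$ is an M-matrix (nonpositive off the diagonal, with $A^{-1}\ge0$), then $\Delta A$ is positive definite for some positive diagonal $\Delta$.

**Classes.** Fix $p,b\ge1$. A *system* is a list $(A_1,\dots,A_p;P_1,\dots,P_b)$ of square matrices of one order. The $P_i$ are diagonal projections with sum $I$, and they divide the variables into blocks. The matrix of the LCP is $M=A_1$. The other $A_i$ are auxiliary matrices that a method may use, such as $M^T$, $(M+\alpha I)^{-1}$, a block triangular part of $M$, or a preconditioner.

An *invariant class* is a nonempty set $\mathcal C$ of systems, of varying order, with the following properties.

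- (C1) All $\|A_i\|$ are bounded by a constant $\Lambda$.
- (C2) The direct sum of two systems of $\mathcal C$ is in $\mathcal C$.
- (C3) If $Q$ is orthogonal and all $Q^TP_iQ$ are diagonal, then conjugating the system by $Q$ gives a system of $\mathcal C$.
- (C4) Every $M$ is a P-matrix, and the inverses of its principal submatrices are bounded in norm by a constant $\Gamma$.

We discard any block that is empty throughout $\mathcal C$, and put $\kappa=\Lambda\Gamma$.

With $b=1$, one example is the class of normal matrices with eigenvalues in a given compact subset of the open right half-plane. Another is the class of matrices with numerical range in a given compact convex subset of that half-plane. A single positive definite matrix also *generates* a class, consisting of the orthogonal conjugates of direct sums of its copies.

**Methods.** Each $A_i$ is declared *paid* ($c_i=1$) or *free* ($c_i=0$), and $M$ is paid. A free matrix plays the part of $K$ in (2).

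A method knows $\mathcal C$, the blocks and a starting point $z^0$. It learns about the problem by asking for products $F(u)$ or $A_iu$ at vectors $u$ of its choice. The paid products are grouped into $k$ *passes*, and all vectors of a pass are chosen before any answer of that pass is seen. Free products may be asked one after another, before, between and after the passes. The total number of products must have a finite bound, which may depend on $k$ but not on the problem or its order. All other computation is unrestricted and may be randomized.

If $\hat z$ denotes the output, the best guarantee after $k$ passes is

$$\varepsilon_k(\mathcal C)=\inf_{\text{methods}}\ \sup\ \frac{\mathbb E\|\hat z-z^*\|}{\|z^0-z^*\|}.$$

The supremum is over all systems in $\mathcal C$, all $q$ and all $z^0\ne z^*$.

**Lemma 1:** Suppose that $\operatorname{Re}\sum_{i=0}^d t^iZ_i\ge0$ for $|t|=1$. Let $(x_j)_{j\le k}$ be a square-summable sequence of real vectors, and let $y_j=\sum_i Z_ix_{j-i}$. Then

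$$x_k^TZ_0x_k\le 4\sum_{j<k}x_j^Ty_j+2x_k^Ty_k .$$

**Proof:** By Parseval's identity, $\sum_j u_j^T\sum_iZ_iu_{j-i}\ge0$ for every square-summable real sequence $u$. Take $u_j=x_j$ for $j<k$, $u_k=x_k/2$, and $u_j=0$ for $j>k$. This gives

$$\sum_{j<k}x_j^Ty_j+\tfrac12x_k^T\left(y_k-\tfrac12Z_0x_k\right)\ge0. \qquad ///$$

## 3. ITERATIVE ALGORITHM

A positive diagonal scaling $D$ of $F$ does not change the solutions of (1). We split the scaled matrix into several terms,

(4) $\quad DM=B_0+B_1+\dots+B_d,$

and apply each term to a different iterate.

**Algorithm 1:** Put $z^j=z^0$ for $j<0$. For $k=1,2,\dots$, find $z^k$ such that

(5) $\quad z^k\ge0,\quad w^k=DF(z^0)+\sum_{j=0}^dB_j(z^{k-j}-z^0)\ge0,\quad (z^k)^Tw^k=0.$

Each step is an LCP with matrix $B_0$. It is a single projection when $B_0$ is positive diagonal, and a projected sweep when $B_0$ is triangular with positive diagonal.

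For $0<r<1$, we say that the splitting has *factor* $r$ if, for some $\delta>0$,

(6) $\quad \operatorname{Re}Z(t)\ge\delta\ \text{ for }|t|=1,\qquad\text{where } Z(t)=\sum_{j=0}^d (t/r)^jB_j .$

By the minimum principle for harmonic functions, (6) then holds for $|t|\le1$. Hence $Z(0)=B_0$ and $Z(r)=DM$ are positive definite, and both (5) and (1) have unique solutions. The splitting also has every factor between $r$ and $1$.

**Lemma 2:** If $\rho(G)<r<1$, then (2) is Algorithm 1 for a splitting with $d=1$ and factor $r$.

**Proof:** The matrix $A=(I-\omega E|K|)(I-G/r)$ is nonpositive off the diagonal and has a nonnegative inverse. Choose a positive diagonal $\Delta$ with $\Delta A$ positive definite, and put

$$B_0=\Delta(I+\omega EK),\qquad B_1=-\Delta(I-\omega E(M-K)),\qquad D=\omega\Delta E .$$

Then (4) holds and (5) is equivalent to (2). For $|t|=1$ we have $\operatorname{Re}x^*Z(t)x\ge|x|^T\Delta A|x|$, which gives (6). ///

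We next let one splitting serve a whole class. Regard the $A_i$ and $P_i$ as noncommuting letters. The *cost* of a polynomial in these letters is the largest number of paid letters in one of its monomials. A *polynomial splitting of $\mathcal C$ with factor $r$* consists of $D=\sum d_iP_i$, with all $d_i>0$, and real polynomials $B_0,\dots,B_d$ such that

- (4) holds as an identity of polynomials,
- $B_j$ has cost at most $j$, and
- (6) holds with a single $\delta$ for all systems of $\mathcal C$.

Let $r(\mathcal C)$ be the infimum of the factors of polynomial splittings. Lemma 4 below shows that such splittings exist.

With a polynomial splitting, the constant vector of the $k$-th problem (5) is available after $k$ passes. Indeed, $F(z^0)$ takes one pass, and the term $B_j(z^{k-j}-z^0)$ takes at most $j$ passes once $z^{k-j}$ is known. The different terms are computed side by side, so the number of vectors in a pass is bounded independently of $k$ and $n$. The matrix $B_0$ involves no paid letter.

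## 4. CONVERGENCE PROPERTIES

We first show that (6) is sufficient for convergence.

**Theorem 1:** If the splitting (4) has factor $r$, then the errors $e^k=z^k-z^*$ of Algorithm 1 satisfy

(7) $\quad (e^k)^TB_0e^k\le\left(\dfrac{2r^k}{1-r}\right)^2(e^0)^TB_0e^0 .$

**Proof:** Put $w^*=DF(z^*)$, and $w^j=DF(z^0)$ for $j\le0$. By (4), $w^j-w^*=\sum_iB_ie^{j-i}$ for every integer $j$. Lemma 1 therefore applies to

$$Z_i=r^{-i}B_i,\qquad x_j=r^{-j}e^j,\qquad y_j=r^{-j}(w^j-w^*).$$

For $j\ge1$, complementarity gives $(e^j)^T(w^j-w^*)=-(z^j)^Tw^*-(z^*)^Tw^j\le0$. For $j\le0$ we have $x_j^Ty_j=r^{-2j}(e^0)^TDMe^0$. Thus, for $k\ge1$,

$$r^{-2k}(e^k)^TB_0e^k\le\frac{4}{1-r^2}(e^0)^TDMe^0 .$$

Harnack's inequality for the function $\operatorname{Re}\,(e^0)^TZ(t)e^0$ gives

$$(e^0)^TDMe^0\le\frac{1+r}{1-r}(e^0)^TB_0e^0,$$

and (7) follows. ///

The main result is that no method improves on these splittings.

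**Theorem 2:** Let $\mathcal C$ be an invariant class. Then $r(\mathcal C)\le\kappa/\sqrt{1+\kappa^2}<1$. For each $r$ with $r(\mathcal C)<r<1$ there is a constant $C$ such that

$$r(\mathcal C)^k\le\varepsilon_k(\mathcal C)\le Cr^k\qquad(k\ge1).$$

In particular, $\varepsilon_k(\mathcal C)^{1/k}\to r(\mathcal C)$. The lower bound holds even for strictly complementary problems whose active set is given to the method. If $b=1$ and no matrix is free, then

$$r(\mathcal C)^k\le\varepsilon_k(\mathcal C)\le\frac{2\,r(\mathcal C)^k}{1-r(\mathcal C)} .$$

Once the active set is known, only a principal subsystem of linear equations remains. The theorem thus says that the LCP's of a class have the same optimal factor as their principal subsystems. It also shows that (C1)–(C4) force $DM$ to be positive definite for a common $D$. P-matrices that admit no such scaling lie outside its scope.

The proof needs two lemmas. Let $t$ be a variable commuting with all letters. Let $\mathcal P_N$ be the real span of the products of at most $N$ factors, including the empty product, taken from

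$$t,\quad P_1,\dots,P_b,\quad t^{c_1}A_1,\dots,t^{c_p}A_p .$$

In an element of $\mathcal P_N$, the coefficient of $t^j$ has cost at most $j$.

A *triple* consists of a system of $\mathcal C$ acting on a space $H=R^n$, an orthogonal matrix $U$ commuting with all matrices of the system, and a unit vector $\xi\in H$. Elements of $\mathcal P_N$ act on $H$ by the substitution $t=U$.

**Lemma 3:** Let $0<r<1$, and suppose that $\mathcal C$ has no polynomial splitting with factor $r$. Then for every $N$ and $\tau>0$ there is a triple with

(8) $\quad \xi^T(U-rI)Y\xi=0\ \ (Y\in\mathcal P_N),\qquad |\xi^TUP_iM\xi|\le\tau^2\ \ (1\le i\le b).$

**Proof:** Choose a basis $\{Y_l\}$ of $\mathcal P_N$. To each triple assign the point $(a,a')$ with coordinates

$$a_i=\xi^TUP_iM\xi,\qquad a'_l=\xi^T(U-rI)Y_l\xi .$$

The set $T$ of these points is bounded by (C1). It is convex by (C2), since in a direct sum of two triples we may use the vector $\sqrt\lambda\,\xi_1\oplus\sqrt{1-\lambda}\,\xi_2$. We shall also use the following special triples: the direct sum of a system with itself is regarded as acting on $\mathbb C^n$, and $U$ is multiplication by a complex number of modulus one.

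Suppose that $0$ is not in the closure of $T$. Separation gives $\delta>0$, a real combination $D=\sum d_iP_i$ and $Y\in\mathcal P_N$ such that

$$Z=(t/r)DM+(t-r)Y$$

satisfies $\xi^TZ\xi\ge\delta$ for every triple. The special triples show that $\operatorname{Re}Z(t)\ge\delta$ for $|t|=1$. Hence $Z(r)=DM$ is positive definite. Since $M$ has a positive diagonal, all $d_i$ are positive. The coefficients of $Z$ then define a polynomial splitting with factor $r$, contrary to assumption. So $0$ is in the closure of $T$.

Let $T'$ be the projection of $T$ on the coordinates $a'$. We claim that $0$ is in the relative interior of $T'$. Otherwise a supporting hyperplane gives $Y\in\mathcal P_N$ such that $\xi^T(U-rI)Y\xi$ is nonnegative for all triples and positive for one. For any system and any complex $x$, the harmonic function $\operatorname{Re}x^*(t-r)Y(t)x$ is then nonnegative on the unit circle and zero at $t=r$. It therefore vanishes identically. In an arbitrary triple, decompose $\xi=\sum\xi_\zeta$ along the complex eigenspaces of $U$. These are mutually orthogonal and invariant under the system, so

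$$\xi^T(U-rI)Y\xi=\sum_\zeta\operatorname{Re}\,\xi_\zeta^*(\zeta-r)Y(\zeta)\xi_\zeta=0 .$$

This contradiction proves the claim.

Consequently, for some $s>0$, the set $T'$ contains the closed ball of radius $s$ about $0$ in its linear span. Take $(a,a')\in T$ close to $0$. If $a'\ne0$, mix it with a point of $T$ whose second component is $-sa'/\|a'\|$, giving the latter the weight $\|a'\|/(s+\|a'\|)$. The second component of the mixture is exactly zero. Its first component is as small as we wish, because $T$ is bounded. ///

For a triple, put $V(j,N)=U^{-j}\mathcal P_N\,\xi$. A paid matrix maps this subspace into $V(j+1,N+1)$, and so does the identity. A free matrix, or a $P_i$, maps it into $V(j,N+1)$. The next lemma constructs the active set.

**Lemma 4:** Under the hypothesis of Lemma 3, $r\le\kappa/\sqrt{1+\kappa^2}$. Moreover, given $k,N\ge1$ and $\sigma>0$, there are a triple, an orthogonal projection $\Pi$ commuting with all $P_i$, and vectors $f$ and $v\neq0$ in the range of $\Pi$, such that

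(i) $\Pi Mv=-f$ and $f\in V(0,2)$,

(ii) $\Pi V(j,N)\subset V(j,k+1)$ for $0\le j<k$, and

(iii) $\operatorname{dist}(v,V(k-1,N))\ge(r^k-\sigma)\|v\|$.

**Proof:** Take an integer $\ell\ge k$ and $\tau>0$, and apply Lemma 3 with $N+\ell+2$ in place of $N$. Below, $o(1)$ refers to $\tau\to0$ and $\ell\to\infty$, with bounds independent of the triple. Put

$$\eta=(I-rU)\xi,\qquad g_{li}=U^{-l}P_i\eta\quad(0\le l\le\ell,\ 1\le i\le b).$$

The first part of (8) says that $\eta^TUY\xi=0$ for $Y\in\mathcal P_{N+\ell+2}$. With $Y=1$ it gives $\xi^TU\xi=r$, whence $\|\eta\|^2=1-r^2$. With $Y=t^{l-j-1}P_iY'$ it gives

(9) $\quad g_{li}\perp V(j,N+2)\qquad(0\le j<l\le\ell).$

Since $g_{ji}\in V(j,2)$ and distinct blocks are orthogonal, the $g_{li}$ are mutually orthogonal.

Define

$$u=\sum_{l\ge0}r^lU^{-l}\eta,\qquad m_{li}=g_{li}^TMu .$$

From $u=\eta+rU^{-1}u$ we get

(10) $\quad m_{li}=g_{li}^TM\eta+r\,m_{l-1,i}\qquad(1\le l\le\ell).$

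As $M\eta\in V(1,2)$, the first term on the right vanishes for $l\ge2$. Next, the transpose of $(I-rU^{-1})^{-1}$ is $(I-rU)^{-1}$, which sends $\eta$ to $\xi$. Therefore

$$m_{1i}=\xi^TUP_iM(I-rU)\xi=(1-r^2)\,\xi^TUP_iM\xi ,$$

where the last step is (8) with $Y=P_i\,tM$. It follows that $|m_{li}|\le r^{l-1}\tau^2$ for $1\le l\le\ell$.

Retain the blocks with $\|P_i\eta\|\ge\tau$. Let $\Pi$ project on the span of the $g_{li}$ with $i$ retained, and let $\Pi_0$ project on the span of those among them with $l=0$. Both commute with every $P_i$. We have

(11) $\quad u=\sum_{l\le\ell,\ i\text{ retained}}r^lg_{li}+o(1),\qquad \|(\Pi-\Pi_0)Mu\|\le\dfrac{b\tau}{1-r}.$

By (C3), the compression of $M$ to the range of $\Pi$ is orthogonally similar to a principal submatrix occurring in $\mathcal C$. Its inverse thus has norm at most $\Gamma$. Put $f=-\Pi_0Mu$, and let $v$ be the solution of $\Pi Mv=-f$ in the range of $\Pi$. This gives (i). By (11), $\Pi M(v-\Pi u)=o(1)$, so $v=u+o(1)$.

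By (9), $\Pi V(j,N)$ lies in the span of the $g_{li}$ with $l\le j$. These belong to $V(j,j+2)$, which proves (ii).

By (11), $\|v\|=1+o(1)$, and the component of $v$ along the $g_{li}$ with $l\ge k$ has norm $r^k+o(1)$. These $g_{li}$ are orthogonal to $V(k-1,N)$. Hence (iii) holds for small $\tau$ and large $\ell$.

Finally, (10) with $l=1$ and Bessel's inequality give

$$r\|f\|\le\|M\eta\|+o(1)\le\Lambda\sqrt{1-r^2}+o(1).$$

Since $\|v\|\le\Gamma\|f\|$, we obtain $r\le\kappa\sqrt{1-r^2}$, which is the first assertion. ///

**Proof of Theorem 2:** The bound on $r(\mathcal C)$ follows from the first assertion of Lemma 4.

*Upper bound.* Take a polynomial splitting with factor $r$. The matrices $B_0$ are uniformly bounded and uniformly positive definite, so (7) gives $\|e^k\|\le Cr^k\|e^0\|$.

If no matrix is free, then $B_0$ is diagonal and each step is explicit. Otherwise, solve (5) by the projection iteration $z\leftarrow[z-\omega(B_0z+\text{const})]_+$, started at $z^0$. It uses only free products, and for a small fixed $\omega$ it is a contraction uniformly over $\mathcal C$. The exact iterates lie within a constant multiple of $\|e^0\|$ from $z^0$, and the solution of (5) is uniformly Lipschitz in the earlier iterates. By induction, for fixed $k$, a bounded number of inner steps makes the additional error an arbitrarily small multiple of $\|e^0\|$. Thus $\varepsilon_k\le Cr^k$.

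If $b=1$ and no matrix is free, then $B_0$ is scalar and $C=2/(1-r)$. In this case we may let $r$ decrease to $r(\mathcal C)$.

*The difficult problem.* Let $0<r<r(\mathcal C)$ and $\sigma>0$. Fix a method with $k$ passes and at most $m$ products, and apply Lemma 4 with $N=3k+2m+2$. Call the nonzero spaces among the ranges of $P_i\Pi$ and $P_i(I-\Pi)$ the *cells*. By (C3) we may assume that they are coordinate subspaces of $H$.

Take $s$ copies of the system, acting on $H\otimes R^s$, and fix a unit vector $h\in R^s$. Let $Q$ be uniformly distributed in the group of orthogonal matrices that preserve $X\otimes R^s$ for every cell $X$. The matrices $Q(A_i\otimes I)Q^T$, with blocks $P_i\otimes I$, form a system of $\mathcal C$.

Let $\mathbf 1'$ be the 0-1 vector marking the coordinates in the range of $\Pi\otimes I$, and let $\mathbf 1''$ mark the others. Choose $\gamma>\max(\|v\|,\|Mv\|)$ and put

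$$z^0=\gamma\mathbf 1',\qquad F(z)=Q(M\otimes I)Q^T(z-z^0)+Q(f\otimes h)+\gamma\mathbf 1'' .$$

The vector $z^*=z^0+Q(v\otimes h)$ is positive on the first set of coordinates and zero on the second. By (i),

$$F(z^*)=Q((I-\Pi)Mv\otimes h)+\gamma\mathbf 1'',$$

which is zero on the first set and positive on the second. So $z^*$ is the solution, and it is strictly complementary. Its active set does not depend on $Q$, and $\|z^0-z^*\|=\|v\|$.

*What the method learns.* We disclose more than is asked, namely the restriction of $Q$ to a growing subspace

$$\mathcal N=V\otimes h+H\otimes S .$$

Here $S\subset R^s$, and $V\subset H$ is a sum of subspaces of the cells. Initially $V$ and $S$ are zero. Each disclosure gives $Q$ or $Q^T$ on vectors determined by earlier information and by the random choices of the method. By the invariance of Haar measure, $Q$ therefore remains conditionally uniform among the group elements consistent with the disclosures.

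When the method submits a vector $u$ (read $u-z^0$ if it asks for $F(u)$), treat its components in the spaces $X\otimes R^s$ one at a time. Disclose the image of the component under $Q^T$. Regard the part $y$ of this image orthogonal to $\mathcal N$ as a matrix with $\dim X$ rows and $s$ columns. Adjoin its rows to $S$, and disclose $Q$ on the enlarged $\mathcal N$. After these steps $Q^Tu\in\mathcal N$.

For a free product with $A_i$, now replace $V$ by $V+A_iV$. For a pass, first treat all its vectors as above, and then replace $V$ by

$$V+\sum_{i\text{ paid}}A_iV+\operatorname{span}\{f\}.$$

In either case, enlarge the resulting $V$ to $\sum_i(P_iV+\Pi P_iV)$, and disclose $Q$ on the new $\mathcal N$. The answers are determined by what has been disclosed.

Until the first pass $V=0$, and just after it $V\subset V(0,k+2)$. There are at most $m+k$ later updates. By (ii) and the remarks preceding Lemma 4, each raises the second index by at most two, and only a pass raises the first index. Hence at the end $V\subset V(k-1,N)$. We treat $\hat z-z^0$ as one more submitted vector, without updating $V$. Then $Q^T(\hat z-z^0)\in\mathcal N$.

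*The error.* Let $v'$ be the component of $v$ orthogonal to $V$, and $h'$ the component of $h$ orthogonal to $S$. Then $v'\otimes h'$ is orthogonal to $\mathcal N$, and its inner product with $v\otimes h$ is $\|v'\|^2\|h'\|^2$. By (iii),

(12) $\quad \|\hat z-z^*\|\ge\|v'\|\,\|h'\|\ge(r^k-\sigma)\|v\|\,\|h'\| .$

It remains to show that $\|h'\|\to1$ in probability as $s\to\infty$. Conditionally on the past, each nonzero $y$ above is distributed, up to a scalar, as a standard Gaussian element of $X\otimes R^s$ projected orthogonally to $\mathcal N$. The dimension of $\mathcal N$ is bounded independently of $s$, so the projection changes the Gaussian matrix by $O(1)$ in probability. The least singular value of the projected matrix is therefore $(1+o(1))\sqrt s$, while its product with $h$ is $O(1)$. Its rows are orthogonal to the previous $S$. Each enlargement thus adds $O(1/s)$, in probability, to the squared length of the projection of $h$ on $S$. The number of enlargements is bounded, so $\|h'\|\to1$ in probability.

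The worst case is at least the average over $Q$. By (12), the guarantee of the method is therefore no better than $r^k-\sigma$. Let $\sigma\to0$ and $r\to r(\mathcal C)$. ///

## 5. SPECIFIC ALGORITHMS AND CONVERGENCE RESULTS

By Theorem 2, a lower bound for all methods follows from any obstruction to (6). Here is a simple one.

**Lemma 5:** Fix the $P_i$, and let $A_i(t)$ be complex matrices such that each $t^{c_i}A_i(t)$ is holomorphic for $|t|<1$ and continuous for $|t|\le1$. Suppose that for $|t|=1$ they form a system of $\mathcal C$, with $\mathbb C^n$ regarded as $R^{2n}$. If $M(r)$ is singular for some $0<r<1$, then $r(\mathcal C)\ge r$.

**Proof:** Otherwise there is a polynomial splitting with factor $r$. Substitute $A_i(t)$ for $A_i$ in $Z(t)$. The result is holomorphic in the disc, because $B_j$ has cost at most $j$. On the circle it satisfies (6), since a complex system is a direct summand of the complexification of its real form. By the minimum principle, its value $DM(r)$ at $t=r$ is positive definite, a contradiction. ///

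The first application shows that Ahn's bound cannot be improved by any method when only the sizes of the blocks are known.

**Theorem 3:** Let $J\ge0$ be a $b\times b$ matrix with zero diagonal and $\rho(J)<1$. Let $\mathcal C$ consist of all $M$ with identity diagonal blocks and $\|P_iMP_j\|\le J_{ij}$ for $i\ne j$. Let the only auxiliary matrix be a free matrix $K$, which is either always zero or always the strictly block lower triangular part of $M$. Let $J_K$ be the corresponding part of $J$. Then

$$r(\mathcal C)=\rho\big((I-J_K)^{-1}(J-J_K)\big),$$

and (2) with $\omega=1$, $E=I$ has this asymptotic factor.

**Proof:** Call the spectral radius $\rho_0$. It is less than one, because it comes from a regular splitting of the M-matrix $I-J$ [3]. For $\rho_0<r<1$, the matrix $I-J_K-(J-J_K)/r$ is an M-matrix. Repeat the proof of Lemma 2 with the vector of block norms in place of $|x|$. This gives a polynomial splitting

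$$B_0=D(I+K),\qquad B_1=D(M-I-K)$$

with factor $r$. In particular $DM$ is uniformly positive definite, which verifies (C4). If $\rho_0>0$, apply Lemma 5 to $K=-J_K$ and $M(t)=I-J_K-(J-J_K)/t$. This matrix is singular at $t=\rho_0$ by the Perron–Frobenius theorem. ///

The next obstruction has no counterpart for linear equations. It applies even to methods that may multiply by $M^{-1}$. For $\alpha>0$ put

$$\theta(\alpha)=\sup_{\mathcal C}\|(M-\alpha I)(M+\alpha I)^{-1}\|,\qquad\theta=\inf_{\alpha>0}\theta(\alpha).$$

**Algorithm 2** (modulus method [4, 10]): Put $y^0=(z^0-F(z^0)/\alpha)/2$ and

$$y^{k+1}=(M+\alpha I)^{-1}(2\alpha|y^k|-q)-|y^k|,\qquad z^{k+1}=2(y^{k+1})_+ .$$

**Theorem 4:** Let $\mathcal C$ be an invariant class with $b=1$ and no free matrix. Then $\varepsilon_k(\mathcal C)\ge\theta^k$, whatever the auxiliary matrices are. The infimum $\theta$ is attained at some $\alpha$. If $(M+\alpha I)^{-1}$ for that $\alpha$ is among the auxiliary matrices, then $r(\mathcal C)=\theta$ and Algorithm 2 has the optimal factor.

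**Proof:** Take a polynomial splitting with factor $r$, scaled so that $D=I$. Then $Z(0)=\alpha I$ for one $\alpha>0$ common to the class. By (6), the holomorphic function

$$W(t)=(Z(t)-\alpha I)(Z(t)+\alpha I)^{-1}$$

has norm at most one in the disc, and $W(0)=0$. Schwarz's lemma gives $\|W(r)\|\le r$. Since $Z(r)=M$, we get $\theta(\alpha)\le r$. Thus $\theta\le r(\mathcal C)<1$, and Theorem 2 gives the lower bound.

The function $\theta(\alpha)$ is lower semicontinuous, and its lower limits at $0$ and $\infty$ are at least one. Its infimum is therefore attained.

The iteration map of Algorithm 2 is $y\mapsto(M+\alpha I)^{-1}((\alpha I-M)|y|-q)$. It has Lipschitz constant at most $\theta(\alpha)$ and the fixed point $y^*=(z^*-F(z^*)/\alpha)/2$. Hence

$$\|z^k-z^*\|\le(1+\Lambda/\alpha)\,\theta(\alpha)^k\|z^0-z^*\| .$$

One pass supplies $q=F(0)$ and $F(z^0)$, and each step takes one more. Theorem 2 now gives $r(\mathcal C)\le\theta(\alpha)$. ///

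In this setting, neither varying shifts, nor extrapolation, nor Krylov steps on the active set can improve the worst-case factor per pass of the best stationary modulus method. For symmetric matrices the shifted solves are not even needed.

**Theorem 5:** Let $\mathcal C$ be an invariant class with $b=1$, no free matrix, and every $M$ symmetric. Let $\mu$ and $L$ be the infimum and supremum of the eigenvalues of these $M$. Then, whatever the remaining eigenvalues and the auxiliary matrices are,

$$r(\mathcal C)=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.$$

**Proof:** The right side equals $\theta$, attained at $\alpha=\sqrt{\mu L}$. So Theorem 4 gives one inequality. If $\mu=L$, the splitting $B_0=\mu I$, $B_1=M-\mu I$ has every factor. Otherwise put

$$\sum_{j\ge0}t^jC_j=\frac{\alpha}{L-\mu}\left[\frac{1+t}{1-t}(M-\mu I)+\frac{1-t}{1+t}(LI-M)\right].$$

This function equals $\alpha I$ at $t=0$ and $M$ at $t=\theta$. Its coefficients are affine in $M$. For $\theta<r<1$ it is uniformly positive definite on $|t|\le\theta/r$. Take $B_j=\theta^jC_j$ for $j\le d$, and add the remainder $\sum_{j>d}\theta^jC_j$ to $B_1$. For large $d$ this is a polynomial splitting with factor $r$. ///

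Thus clustering of eigenvalues, which accelerates the solution of equations, does not improve the optimal factor for symmetric LCP's.

For non-symmetric matrices, neither the spectrum nor the numerical range determines the factor. To see this, let $p=b=1$, and suppose that the matrices of $\mathcal C$ have a common annihilating polynomial, of least degree $\nu\ge2$. The equation $F(z)=0$ can then be solved in $\nu$ passes. Also $(M+\alpha I)^{-1}$ is a polynomial in $M$ of degree at most $\nu-1$, so a step of Algorithm 2 takes at most $\nu-1$ passes. Theorems 2 and 4 give

(13) $\quad \theta\le r(\mathcal C)\le\theta^{1/(\nu-1)} .$

First take the class generated by $\begin{pmatrix}1&2a\\0&1\end{pmatrix}$, where $0<a<1$. With $x=(1-\alpha)/(1+\alpha)$, the number $\theta(\alpha)$ is the positive root of

$$\lambda^2-a(1-x^2)\lambda-x^2=0.$$

This root is at least $a$, with equality at $x=0$. By (13), $r(\mathcal C)=a$, although the spectrum is always $\{1\}$.

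Next take the normal matrices with eigenvalues in $\{\mu,\ 1+\mu\pm i\}$, and let $\mu\to0$. For $\alpha\ge\sqrt\mu$, the eigenvalue $\mu$ gives $1-\theta(\alpha)=O(\sqrt\mu)$. For $\alpha\le\sqrt\mu$, the other two eigenvalues give the same bound. The choice $\alpha=\sqrt\mu$ attains this order. By (13), $1-r(\mathcal C)$ has the exact order $\mu^{1/2}$.

Now allow eigenvalues anywhere in the triangle with these three vertices. The union of the numerical ranges is unchanged. Let $M(t)$ map the disc conformally onto the exterior of the triangle, with its pole at $0$ and $M(1)=\mu$. The function $\mu-M(t)$ does not depend on $\mu$. By the Schwarz–Christoffel formula, it is asymptotic to a positive multiple of $(1-t)^{3/2}$ as $t$ increases to $1$. Lemma 5 then gives $1-r(\mathcal C)=O(\mu^{2/3})$, so convergence is slower by an unbounded factor.

The methods of Theorems 3–5 need only one paid product per pass, apart from the start. Their factors are therefore also optimal, or arbitrarily close to optimal, when paid products are counted singly. A general polynomial splitting may need several products in each pass, and we have not determined the optimal factor per single product for an arbitrary invariant class. That question remains open, as does the corresponding one for classes closed only under direct sums and permutations.

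## References

[1] Ahn, B.-H., "Convergence Properties of Iterative Methods for Linear Complementarity Problems", *J. Korean Operations Research Society* 4, no. 2, 1979. See also *J. Optim. Theory Appl.* 33, 1981.

[2] Beckermann, B., "Image numérique, GMRES et polynômes de Faber", *C. R. Math. Acad. Sci. Paris* 340, 2005.

[3] Berman, A., and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, Academic Press, 1979.

[4] van Bokhoven, W. M. G., *Piecewise-Linear Modelling and Analysis*, thesis, Eindhoven, 1981.

[5] Chen, C., E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, "A New Angle on Matrix-Vector Complexity", arXiv:2611.31955, 2026.

[6] Chewi, S., J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query Lower Bounds for Log-Concave Sampling", *Proc. FOCS*, 2023.

[7] Cole, B., K. Lewis, and J. Wermer, "Pick Conditions on a Uniform Algebra and von Neumann Inequalities", *J. Funct. Anal.* 107, 1992.

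[8] Cottle, R. W., J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[9] Cryer, C. W., "The Solution of a Quadratic Programming Problem Using Systematic Overrelaxation", *SIAM J. Control* 9, 1971.

[10] Dong, J.-L., and M.-Q. Jiang, "A Modified Modulus Method for Symmetric Positive-Definite Linear Complementarity Problems", *Numer. Linear Algebra Appl.* 16, 2009.

[11] Driscoll, T. A., K.-C. Toh, and L. N. Trefethen, "From Potential Theory to Matrix Iterations in Six Steps", *SIAM Review* 40, 1998.

[12] Drori, Y., and A. B. Taylor, "Efficient First-Order Methods for Convex Minimization: a Constructive Approach", *Math. Programming* 184, 2020.

[13] Helton, J. W., and S. McCullough, "A Positivstellensatz for Non-commutative Polynomials", *Trans. Amer. Math. Soc.* 356, 2004.

[14] Kumar, B., A. K. S. Sengar, and Deepmala, "Projection-Based and Modulus-Based Equivalent Reformulations of the Linear Complementarity Problem and Corresponding Iterative Methods: A Review", arXiv:2611.23948, 2026.

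[15] Lessard, L., B. Recht, and A. Packard, "Analysis and Design of Optimization Algorithms via Integral Quadratic Constraints", *SIAM J. Optim.* 26, 2016.

[16] Lions, P.-L., and B. Mercier, "Splitting Algorithms for the Sum of Two Nonlinear Operators", *SIAM J. Numer. Anal.* 16, 1979.

[17] Mangasarian, O. L., "Solution of Symmetric Linear Complementarity Problems by Iterative Methods", *J. Optim. Theory Appl.* 22, 1977.

[18] Nemirovsky, A. S., "Information-Based Complexity of Linear Operator Equations", *J. Complexity* 8, 1992.

[19] Nesterov, Yu., and L. Scrimali, "Solving Strongly Monotone Variational and Quasi-Variational Inequalities", *Discrete Contin. Dyn. Syst.* 31, 2011.

[20] Pang, J.-S., "On the Convergence of a Basic Iterative Method for the Implicit Complementarity Problem", *J. Optim. Theory Appl.* 37, 1982.

[21] Upadhyaya, M., D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor, "An Optimal First-Order Method for Smooth and Strongly Convex Composite Optimization and Its Stationary Limit", arXiv:2605.22929, 2026.

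[22] Woodworth, B., and N. Srebro, "Tight Complexity Bounds for Optimizing Composite Objectives", *Advances in Neural Information Processing Systems* 29, 2016.

[23] Wu, W., J. Chen, M. R. Jovanović, and T. T. Georgiou, "Tannenbaum's Gain-Margin Optimization Meets Polyak's Heavy-Ball Algorithm", arXiv:2409.19882, 2024.
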